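# EXACT ONE-HOP POLICY GRADIENTS FOR DECENTRALIZED MARL: NO LOCALIZATION FLOOR WITH LOCAL MODELS AND SMALL SPECTRAL GAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scalable actor–critic methods for networked Markov decision processes cut each value function off at a radius $\kappa$. The cut leaves a bias, and reducing it requires neighborhoods that can grow exponentially in $\kappa$. We show that the cut can be avoided in finite networked MDPs where each agent has a model of its own transition and reward, and where neighbors can change its probabilities but not their support. A backward pass over one trajectory then gives an exactly unbiased finite-horizon policy gradient. Its messages have fixed size, and they travel one hop when policies and rewards have radius at most one. If the discount factor times a spectral gain of the interactions is below one, and rewards have bounded sensitivity, the discounted gradient is estimated without bias and with average per-agent second moment bounded independently of network size and degree. The threshold one cannot be raised. The gain accounts for signs, so it admits couplings of order $\Delta^{-1/2}$ at degree $\Delta$, where Dobrushin conditions require order $\Delta^{-1}$. With estimated kernels, the bias is linear in the degree times their uniform log-error. We deduce a stationarity guarantee whose episode count does not depend on the network size and, under smoothness and gradient domination, a policy-gap guarantee with no localization or critic-approximation floor.

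## 1 INTRODUCTION

In a networked Markov decision process (MDP), agents on a graph interact with their neighbors and share the goal of maximizing average reward. An action can eventually affect everyone, so each agent's policy gradient involves a value function of the entire network. The standard remedy is spatial truncation. Each critic reads a $\kappa$-hop window, and exponential decay bounds what is lost (Qu et al., 2020a;b; Lin et al., 2021).

Recent work improves the critic inside the window, using spectral features (Ren et al., 2025; Wang et al., 2026) or deep networks (Anonymous, 2026). The last of these isolates the underlying obstacle: a window is not a Markov state, so it has no Bellman equation of its own. Its conditional Bellman operator gives an approximate equation, at the price of an error floor with two critic-side parts. One is of order $\rho^\kappa$. The other measures how well a network fits a function of the whole window. Shrinking the first enlarges the window, and at high degree a few hops already cover the graph.

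Table 1: **Gradient information in networked MARL.**

| Work | Uses a model | Radius | Structural condition | Truncation bias |
|---|---|---|---|---|
| Qu et al. (2020a;b) | No | $\kappa$ | Exponential decay | Geometric in $\kappa$ |
| Wang et al. (2026) | Multi-hop dynamics | Order $\kappa$ | Exponential decay | Geometric in $\kappa$ |
| Chakraborty et al. (2026) | Oracle | $\kappa$ | Unsigned influence matrix | Geometric in $\kappa$ |
| Anonymous (2026) | No | $\kappa$ | Exponential decay | Geometric in $\kappa$ |
| **This work** | Own kernel and reward | $\max\{1,b,r_R\}$ | Soft coupling, signed gain | None |

Here $b$ and $r_R$ are the policy and reward radii. Estimated kernels add the error of Theorem 4.2.

This paper asks whether there is a local recursion that closes exactly and whose noise does not grow with the network. We find one by propagating the policy *score* instead of approximating the value. After an episode, each agent treats its own variables as hidden and filters them from its neighbors' reactions. Each reaction splits the score into a part handed to that neighbor and a part that stays. Both parts are conditionally centered, which makes the recursion exact. Processing the neighbors in random order lets influences of opposite sign cancel.

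Our contributions are as follows. All assume finite local spaces and soft coupling (Assumption 2.1).

- **An exact local recursion.** Given its own kernel and reward, each agent obtains an unbiased sample of its counterfactual team advantage by talking only to the agents it directly interacts with. This holds at every finite horizon, on every graph (Theorem 3.1).
- **Noise independent of size and degree.** If the gain $\lambda$ satisfies $\gamma\lambda<1$ and reward sensitivity is bounded, so is the average per-agent second moment (Theorem 4.1). The threshold cannot be raised (Proposition 5.3). The regime includes networks on which truncation needs superpolynomially large windows, and networks with only the trivial decay rate $\rho=\gamma$ (Proposition 5.2).
- **Learning without a localization floor.** The recursion can use estimated kernels on real trajectories, with bias proportional to the degree times their uniform log-error (Theorem 4.2). It yields Goldstein-type stationarity without a smoothness constant (Theorem 4.3). Under the policy conditions of Anonymous (2026), it yields their policy-gap bound without either critic-side floor (Theorem 4.4).

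## 2 PROBLEM FORMULATION AND PRELIMINARIES

This section recalls the model and defines the gain that takes the place of spatial decay.

### 2.1 Networked MDP and localized policies

There are $N$ agents on a graph, with finite spaces $\mathcal S_i,\mathcal A_i$ and $r$-hop neighborhoods $\mathcal N_i^r$. Let $d:=\max_i|\mathcal S_i||\mathcal A_i|$. Transitions and policies factor as

$$P(s'\mid s,a)=\prod_iP_i(s_i'\mid s_{\mathcal N_i^1},a_{\mathcal N_i^1}),\qquad \pi_\theta(a\mid s)=\prod_i\pi_{\theta_i}(a_i\mid s_{\mathcal N_i^b}).$$

The reward $r_i$ depends on the states and actions in $\mathcal N_i^{r_R}$, and $|r_i|\le R_{\max}$. Episodes start from an arbitrary law $\mu_0$. The objective is

$$J(\theta):=\mathbb E\sum_{t\ge0}\gamma^t\,\frac1N\sum_ir_i(S_t,A_t),$$

whose range is at most $J_{\rm rng}:=2R_{\max}/(1-\gamma)$. Each policy is continuously differentiable in $\theta_i$ with parameter-independent support. Its score $\psi_i:=\nabla_{\theta_i}\log\pi_{\theta_i}$ satisfies $\|\psi_i\|_2\le L$. Since $J$ is an average, the natural per-agent gradient is $N\nabla_{\theta_i}J$.

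Two agents are *linked* if their distance is at most $\max\{1,b,r_R\}$. Let $\Delta\ge1$ bound the number of agents linked to any one agent.

**Assumption 2.1** (Soft coupling)**.** The support of $P_i(\cdot\mid s,a)$ depends only on $(s_i,a_i)$. The support of $\pi_{\theta_i}(\cdot\mid s)$ depends only on $s_i$.

Positive kernels and softmax policies satisfy this assumption. It also allows hard constraints within an agent's own dynamics.

For a function $y$ on a finite set, write $|y|_\circ:=\frac12(\max y-\min y)$. For every distribution $p$,

$$|\mathrm{Cov}_p(f,y)|\le|f|_\circ|y|_\circ.\tag{1}$$

Let $x^{j,c}$ denote the configuration $x$ with coordinate $j$ replaced by $c$. With $x_j=(s_j,a_j)$, the *reward sensitivity* $C_r$ is defined by

$$C_r^2:=\max_x\frac1N\sum_j\Big|\,c\mapsto\sum_ir_i(x^{j,c})\Big|_\circ^2 .$$

It is at most $R_{\max}$ when $r_R=0$, and at most $(\Delta+1)R_{\max}$ in general.

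### 2.2 Layers and spectral gain

Split each time step in two by setting $X_{2t}:=S_t$ and $X_{2t+1}:=(S_{t,i},A_{t,i})_i$. Given $X_{n-1}$, the coordinates $X_{n,k}$ are independent, with laws $q_{n,k}(\cdot\mid X_{n-1})$. We call $q_n$ an *action layer* for odd $n$ and a *transition layer* for even $n$. Agent $k\ne j$ is a *child* of $j$ in a layer $q$ if $x_j$ is an argument of $q_k$.

Call a vector $g$ *admissible at* $(k,x)$ if it sums to zero and vanishes outside the support of $q_k(\cdot\mid x)$. For a child $k$ of $j$, define

$$\big(B_{jk}(x)g\big)(c):=\sum_a\frac{q_k(a\mid x^{j,c})}{q_k(a\mid x)}\,g(a),\qquad \omega_{jk}:=\max_{x,c,a}\frac{q_k(a\mid x^{j,c})}{q_k(a\mid x)}-1,$$

with $a$ ranging over that support. Both are zero for other pairs. Directly from the definitions,

$$|B_{jk}(x)g|_\circ\le\tfrac12\omega_{jk}\|g\|_1.\tag{2}$$

**Definition 2.2** (Gain)**.** For a layer $q$, define three constants.

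- $\beta$ is the smallest constant such that $\sum_j|\sum_kB_{jk}(x)g_k|_\circ^2\le\beta^2\sum_k\|g_k\|_1^2$ for all $x$ and all admissible $g_k$.
- $\sigma^2$ is the largest row or column sum of the matrix $(\omega_{jk}^2)$.
- $\tau\le1$ is the smallest constant with the following property. If $c$ has any law and $c'\sim q_j(\cdot\mid x^{j,c})$, then $f^+(c'):=\mathbb E[f(c)\mid c']$ satisfies $|f^+|_\circ\le\tau|f|_\circ$ on the support of $c'$, for all $j,x,f$.

The *gain* of the layer is

$$\lambda(q):=e^{\sigma^2/4}\big(\tau+\beta+2\sqrt d\,\sigma\big).$$

The constant $\tau$ measures an agent's memory of itself, and $\beta$ is an operator norm of the influences between agents. The sum over $k$ is inside the seminorm, so signs matter. No sum of absolute influences appears.

**Assumption 2.3** (Small gain)**.** The transition layer has gain at most $\lambda_P$. For every parameter considered, the action layer has gain at most $\lambda_\pi$. The product $\lambda:=\lambda_P\lambda_\pi$ satisfies $\gamma\lambda<1$.

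When $b=0$ we may take $\lambda_\pi=1$, and the condition concerns the environment alone.

## 3 THE ONE-HOP POLICY-GRADIENT METHOD

We define the backward pass, state its exactness, and then assemble the estimator.

### 3.1 Transporting a score

Fix a horizon $H$ and a number $\zeta\in[\gamma,1)$, and let $w_t:=(\gamma/\zeta)^t$. Put $R_{2t+1}:=w_t\sum_ir_i$ and $R_{2t}:=0$. The global value function is

$$V_n(x):=\mathbb E\Big[\sum_{u=n}^{2H+1}R_u(X_u)\,\Big|\,X_n=x\Big].$$

For each layer $n$, agent $j$, and distribution $p$ on the values of $X_{n,j}$, we define a vector $g^p_{n,j}$ by backward recursion. It sums to zero and is supported on the support of $p$. We abbreviate

$$g_{n,j}:=g_{n,j}^{p}\quad\text{for }p=q_{n,j}(\cdot\mid X_{n-1}).$$

**1) Messages.** Each child $k$ of $j$ in layer $n+1$ sends $j$ two vectors:

$$\ell_{jk}(c):=q_{n+1,k}(X_{n+1,k}\mid X_n^{j,c}),\qquad y_{jk}:=B_{jk}(X_n)\,g_{n+1,k}.\tag{3}$$

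Assumption 2.1 makes $\ell_{jk}$ strictly positive.

**2) Filtering.** Agent $j$ draws a uniformly random order $k_1,\dots,k_K$ of these children, independently of everything else. For a function $f$ on the support of $p$, set $(p_0,f_0):=(p,f)$ and

$$p_m\propto p_{m-1}\,\ell_{jk_m},\qquad f_m:=f_{m-1}-\frac{\mathrm{Cov}_{p_{m-1}}(f_{m-1},\ell_{jk_m})}{\ell_{jk_m}}.\tag{4}$$

Next, for $c\sim p_K$ and $c'\sim q_{n+1,j}(\cdot\mid X_n^{j,c})$, let $p^+$ be the law of $c'$ and let $f^+(c'):=\mathbb E[f_K(c)\mid c']$. None of these objects depends on the realized values of $X_{n,j}$ and $X_{n+1,j}$.

**3) Credit.** The maps $f\mapsto f_m$ and $f\mapsto f^+$ are linear and preserve constants. We define $g^p_{n,j}$ by requiring, for all $f$,

$$\langle f,g^p_{n,j}\rangle=\mathrm{Cov}_p\big(f,R_n(X_n^{j,\cdot})\big)+\sum_{m=1}^K\mathrm{Cov}_{p_{m-1}}(f_{m-1},y_{jk_m})+\langle f^+,g^{p^+}_{n+1,j}\rangle.\tag{5}$$

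At $n=2H+1$ only the first term is present. That term ignores additive constants, so it involves only the rewards of $j$ and of agents linked to $j$.

### 3.2 Exactness

**Theorem 3.1** (Exact local recursion)**.** *Suppose Assumption 2.1 holds. Start the chain at layer $n$ with $X_{n,-j}=x_{-j}$ and $X_{n,j}\sim p$. Then, for every $f$,*

$$\mathbb E\langle f,g^p_{n,j}\rangle=\mathrm{Cov}_p\big(f,V_n(x^{j,\cdot})\big).\tag{6}$$

The proof is in Appendix B. Take $f$ to be the indicator of an action. Then $g_{2t+1,j}$ is an unbiased sample of that action's probability times its counterfactual advantage, given the full state and all other actions. This is the quantity that the centralized critic of Foerster et al. (2018) is trained to supply.

### 3.3 The estimator

**Algorithm 1** Policy gradient by local score transport

1. Draw $H$ with $\Pr(H\ge t)=\zeta^t$ from a shared seed. Run $\pi_\theta$ from $\mu_0$ through time $H$.
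2. For $n=2H+1,\dots,1$, exchange the messages (3) and the local reward vectors. Each agent $j$ computes $g_{n,j}$ by unrolling (5) over its stored messages and orders.
3. Each agent $i$ returns

$$h_i:=\frac1N\sum_{t=0}^H\sum_{a\in\mathcal A_i}\psi_i(S_t,a)\,g_{2t+1,i}(S_{t,i},a).\tag{7}$$

Each link carries $O(d)$ numbers per time step. Apart from evaluating its own model, an agent performs $O((H+1)^2\Delta d^3)$ operations in step 2. Neither cost depends on $N$ or on a target accuracy.

## 4 FINITE-TIME CONVERGENCE ANALYSIS

We bound the noise and the effect of model error, and then derive two optimization guarantees. Throughout this section, Assumptions 2.1 and 2.3 hold and $\zeta:=\gamma\max\{1,\lambda\}$.

### 4.1 Policy-gradient accuracy

**Theorem 4.1** (Exact gradients with bounded noise)**.** *The output of Algorithm 1 satisfies*

$$\mathbb Eh=\nabla J(\theta),\qquad \frac1N\sum_i\mathbb E\|Nh_i\|_2^2\le G^2:=\frac{6L^2C_r^2}{(1-\zeta)^4}.\tag{8}$$

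When $\lambda\le1$ we have $\zeta=\gamma$, and (8) has the order of the usual REINFORCE bound for a single agent. For comparison, REINFORCE with the team return can have per-agent variance of order $N$ even when the agents do not interact.

**Theorem 4.2** (Estimated kernels)**.** *Let $\widehat P_i$ be fixed kernels with the same arguments and supports as $P_i$. Suppose $|\log(\widehat P_i/P_i)|\le\varepsilon_P\le1$ on those supports, and that $\widehat P$ has gain at most $\lambda_P$. Run Algorithm 1 on a trajectory of the true system, using $\widehat P$ in the backward pass. Its output $\widehat h$ satisfies the second-moment bound in (8), and*

$$\Big(\frac1N\sum_i\big\|N\,\mathbb E\widehat h_i-N\nabla_{\theta_i}J\big\|_2^2\Big)^{1/2}\le\varepsilon_{\rm mod}:=\frac{C\,LC_r\,\Delta\,\varepsilon_P}{(1-\zeta)^4},$$

*where $C$ depends only on $d,\lambda_P,\lambda_\pi$.*

Both proofs are in Appendix C. The estimate $\widehat P_i$ solves a supervised problem with one-hop inputs, and any method achieving the stated accuracy may be used, including a deep network. For example, suppose each local input has been observed $n$ times and nonzero probabilities are at least $q_0$. By the Chernoff bound, empirical frequencies then give $\varepsilon_P=\widetilde O((nq_0)^{-1/2})$ with high probability for large $n$. The hidden factor is logarithmic in the total number of table entries.

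### 4.2 Finite-time policy guarantees

Below, $h$ denotes either estimator, and $\varepsilon_{\rm mod}=0$ when the kernels are known.

The first guarantee needs no smoothness constant. It applies the conversion of Cutkosky et al. (2023) agent by agent. Fix $\delta>0$, put $r:=\delta/M$, and run $T$ epochs of $M$ steps. Each epoch starts with increment $v=0$. At each step:

1. Draw a shared uniform $U\in[0,1]$ and compute $h$ at $z:=\theta+Uv$.
2. Replace $\theta$ by $\theta+v$.
3. Replace each $v_i$ by the projection of $v_i+rNh_i/(G\sqrt M)$ onto the ball of radius $r$.

Within an epoch, every agent's parameter stays within $\delta$ of its starting value.

**Theorem 4.3** (Stationarity independent of network size)**.** *Suppose the score and gain bounds hold for all Euclidean parameters. If $z_1,\dots,z_M$ are the query points of a uniformly random epoch, then*

$$\mathbb E\,\frac1N\sum_i\Big\|\frac1M\sum_{m=1}^MN\nabla_{\theta_i}J(z_m)\Big\|_2\le\frac{J_{\rm rng}}{\delta T}+\frac{2G}{\sqrt M}+2\varepsilon_{\rm mod}.$$

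With known kernels, $O(J_{\rm rng}G^2\delta^{-1}\epsilon^{-3})$ episodes therefore give accuracy $\epsilon$.

For the second guarantee, let $\Theta$ be a product of Euclidean balls and let $J_b^\star:=\max_\Theta J$. Write $\mathcal G_\alpha(\theta):=(\Pi_\Theta(\theta+\alpha\nabla J(\theta))-\theta)/\alpha$.

**Theorem 4.4** (Policy gap without a localization floor)**.** *Suppose, as in Anonymous (2026, Assumption 4.1), that $J$ is $L_J$-smooth on $\Theta$ and that, for a step size $\alpha\le1/L_J$,*

$$\sqrt\mu\,(J_b^\star-J(\theta))\le\|\mathcal G_\alpha(\theta)\|_2+\varepsilon_{\rm gd}\qquad\text{for all }\theta\in\Theta.$$

*Run projected ascent with step $\alpha$ from $\theta_0\in\Theta$, averaging $M$ independent copies of $h$ per step. A uniformly random iterate $\theta_{\rm out}$ among the first $T$ satisfies*

$$\mathbb E[J_b^\star-J(\theta_{\rm out})]\le\frac1{\sqrt\mu}\left(\sqrt{\frac{8J_{\rm rng}}{\alpha T}+\frac{10}N\Big(\frac{G^2}M+\varepsilon_{\rm mod}^2\Big)}+\varepsilon_{\rm gd}\right).$$

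The proofs are in Appendix D. With known kernels, only the assumed residual $\varepsilon_{\rm gd}$ survives as $T,M\to\infty$. The example verified in Anonymous (2026, Proposition E.14) has the scaling $\alpha=\Theta(N)$, $\mu=\Theta(1/N)$, $\varepsilon_{\rm gd}=0$. Under that scaling, a gap of $\epsilon$ takes $O(\epsilon^{-4})$ episodes, independently of $N$.

## 5 EXAMPLES AND LIMITS

We now compare the gain condition with its predecessors and show that its threshold is tight. In this section, states and actions lie in $\{-1,1\}$ and $b=0$. Proofs are in Appendix E.

### 5.1 Signed networks

**Proposition 5.1.** *Suppose*

$$\mathbb E[S_k'\mid x]=\tanh\Big(u_k(x_k)+\sum_{j\ne k}W_{kj}\phi_j(x_j)\Big),\qquad|\phi_j|\le1,\quad|W_{kj}|\le\tfrac14,\quad W_{kk}=0.$$

*Let $w\le\|W\|_{\rm op}$ be the largest Euclidean norm of a row or column of $W$. Then*

$$\beta\le\|W\|_{\rm op}+8w^2,\qquad\sigma\le7w,\qquad\tau\le1-e^{-4\max_k|u_k|_\circ}.$$

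For bounded $u_k$, the gain is thus at most one once $\|W\|_{\rm op}$ is below a constant. Every $\Delta$-regular bipartite graph with $\Delta\ge2$ has an edge signing of operator norm at most $2\sqrt{\Delta-1}$ (Marcus et al., 2015). On it, couplings $\pm w/\sqrt\Delta$ are covered for a small constant $w$, at every degree and every discount factor.

With $u_k=a_k$ and $\phi_j=s_j$, the unsigned influence matrix of the same network has all row sums of order $w\sqrt\Delta$. For large $\Delta$, it violates both the Dobrushin condition of Qu et al. (2020a) and the spectral-radius condition of Chakraborty et al. (2026).

### 5.2 Finite-hop truncation and the threshold

In the next two results $r_k=s_k$ and $\mathbb EA_k=\tanh\theta_k$, so $C_r=1$ and $L\le2$. Let $g_{i,\kappa}$ be the part of $\nabla_{\theta_i}J$ contributed by rewards within $\kappa$ hops of $i$. For $b=0$, this is the ideal localized direction of Anonymous (2026), before any critic error.

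**Proposition 5.2.** *For every sufficiently large integer $D$ and every $\kappa$, the following networks exist with gain at most one.*

*(i) A $2D$-regular network in which, at $\theta=0$, every agent has $|\mathcal N_i^\kappa|\ge D^\kappa$ and*

$$N(\nabla_{\theta_i}J-g_{i,\kappa'})\ge(\gamma/4)^{\kappa+1}\qquad\text{for all }\kappa'\le\kappa.$$

*(ii) A $D$-ary tree with two initial configurations that agree within $\kappa$ hops of the root, and whose discounted root rewards differ by at least $\gamma^{\kappa+1}$.*

By (i), truncation bias $\epsilon$ can require windows of $D^{\Omega(\log(1/\epsilon))}$ agents at fixed $\gamma$, whatever the critic architecture. Algorithm 1 has zero bias on the same network and contacts $2D$ agents. By (ii), the gain condition does not imply a worst-case decay rate better than the trivial $\rho=\gamma$.

**Proposition 5.3** (The threshold cannot be raised)**.** *For every $\lambda>1/\gamma$, there are networks with gain at most $\lambda$ and $N\to\infty$ for which $\sup_{\|\theta\|_\infty\le1}N\|\nabla J(\theta)\|_2^2\to\infty$. Hence no unbiased estimator satisfies a second-moment bound of the form (8) uniformly over them.*

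## 6 CONCLUSION

A finite-hop window has no closed Bellman equation, but under soft coupling the policy score has a closed local recursion. With local models and $\gamma\lambda<1$, that recursion gives exact gradients whose average per-agent noise is bounded independently of the network. In this regime, higher accuracy costs more episodes but no larger neighborhoods.

## REFERENCES

Anonymous. Localized deep neural actor-critic for decentralized MARL: Finite-time global convergence guarantees. arXiv:2612.33575, 2026.

S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.

S. Chung. Unbiased weight maximization. arXiv:2307.13270, 2023.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 2022.

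J. Foerster, G. Farquhar, T. Afouras, N. Nardelli, and S. Whiteson. Counterfactual multi-agent policy gradients. *AAAI*, 2018.

N. Heess, G. Wayne, D. Silver, T. Lillicrap, Y. Tassa, and T. Erez. Learning continuous control policies by stochastic value gradients. *NeurIPS*, 2015.

B. G. Le and V. C. Ta. Explicit credit assignment through local rewards and dependence graphs in multi-agent reinforcement learning. arXiv:2601.21523, 2026.

Y. Lin, G. Qu, L. Huang, and A. Wierman. Multi-agent reinforcement learning in stochastic networked systems. *NeurIPS*, 2021.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 2015.

G. Qu, Y. Lin, A. Wierman, and N. Li. Scalable multi-agent reinforcement learning for networked systems with average reward. *NeurIPS*, 2020a.

G. Qu, A. Wierman, and N. Li. Scalable reinforcement learning of localized policies for multi-agent networked systems. *L4DC*, 2020b.

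A. Rashwan, K. Briggs, C. Budd, and L. Kreusser. Factored value functions for graph-based multi-agent reinforcement learning. arXiv:2601.11401, 2026.

Z. Ren, R. Zhang, B. Dai, and N. Li. Scalable spectral representations for multiagent reinforcement learning in network MDPs. *AISTATS*, 2025.

R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Annals of Statistics*, 1974.

A. Shekhovtsov, V. Yanush, and B. Flach. Path sample-analytic gradient estimators for stochastic binary networks. *NeurIPS*, 2020.

M. Titsias and M. Lázaro-Gredilla. Local expectation gradients for black box variational inference. *NeurIPS*, 2015.

D. Wang, P. Dai, W. Yu, and W. Ren. Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces. arXiv:2607.18554, 2026.

S. Yang and Y. Liu. Descent-guided policy gradient for scalable cooperative multi-agent learning. arXiv:2602.20078, 2026.

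K. Young. Hindsight network credit assignment: Efficient credit assignment in networks of discrete stochastic units. *AAAI*, 2022.

Y. Zhang, Y. Murthy, L. Shi, and A. Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

# A RELATED WORK AND LIMITATIONS

## A.1 Related work

**1) Credit assignment in networked MARL.** Besides the works in Table 1, Zhang et al. (2026) analyze localized critics for average reward. Le & Ta (2026) discard rewards that an action cannot reach, which reduces to the ordinary policy gradient on a complete dependence graph. Rashwan et al. (2026) give a one-hop Bellman target for a value defined by diffusing rewards over the graph. Yang & Liu (2026) obtain variance independent of $N$ by adding a guidance term built from a reference state. Our recursion concerns the original gradient and needs no reference state.

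**2) Gradients through discrete networks.** The closest precedent for our estimator is Chung (2023). That work gives an unbiased backward rule for feedforward Bernoulli-logistic networks, using importance ratios against the realized parent value, and tests its scaling with width experimentally. Shekhovtsov et al. (2020) backpropagate discrete Jacobians corresponding to our $B_{jk}$, and obtain a biased estimator. Young (2022) uses the posterior of a unit given its children to reduce the variance of REINFORCE. The reward term in (5) is a local expectation gradient (Titsias & Lázaro-Gredilla, 2015). Our contribution to this line is the filtering rule (4), whose growth is bounded on every trajectory, together with the random-order argument. Together they control the second moment for general soft kernels and agents with memory.

**3) Other ingredients.** Differentiating a learned model along real trajectories follows Heess et al. (2015). Replacing a Dobrushin condition by an operator norm parallels results on Ising mixing (Eldan et al., 2022). Lemma C.1 uses the martingale structure of sampling without replacement (Serfling, 1974).

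## A.2 Limitations

The method needs each agent's reward function and a known or uniformly accurate transition model. Estimating an unstructured one-hop kernel still costs exponentially in the degree. Soft coupling excludes hard collisions between agents unless noise is added.

The gain condition is a weak-coupling condition and does not follow from exponential decay, so finite-hop methods apply to instances that Theorem 4.1 does not cover. Proposition 5.3 establishes the threshold for the class as a whole. We do not claim that the constants multiplying $\sigma$ are optimal.

The noise bound is an average over agents. Episodes use restarts and a shared seed. Theorem 4.4 assumes gradient domination and compares with the best policy in the localized class. We report no experiments.

# B PROOF OF EXACTNESS

*Proof of Theorem 3.1.* The vector $g^p_{n,j}$ is a function of $p$, the configurations $X_n,\dots,X_{2H+1}$, and the orders drawn for transitions out of those layers. We use backward induction on $n$. At the last layer, (6) is the definition.

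Suppose the claim holds at layer $n+1$. Condition on agent $j$'s order at layer $n$, which is independent of the trajectory and of all later orders. Adding a constant to $f$ changes neither side of (6), so assume $\mathbb E_pf=0$. Let $\mathcal F_m$ be generated by $X_{n+1,k_1},\dots,X_{n+1,k_m}$, and put

$$U_m(c):=\mathbb E[V_{n+1}(X_{n+1})\mid\mathcal F_m,\ X_{n,j}=c].$$

By Bayes' rule, $p_m$ is the law of $X_{n,j}$ given $\mathcal F_m$. The function $f_m$ is $\mathcal F_m$-measurable.

*Step 1: splitting the score.* Fix $m$, condition on $\mathcal F_{m-1}$, and suppose $\mathbb E_{p_{m-1}}f_{m-1}=0$. Write $k=k_m$ and $q(a\mid c)=q_{n+1,k}(a\mid x^{j,c})$. Define

$$e(a):=\sum_cp_{m-1}(c)f_{m-1}(c)\,q(a\mid c),\qquad\text{so that}\quad\sum_ae(a)=0.$$

When $X_{n+1,k}=a$, rule (4) gives $f_m(c)=f_{m-1}(c)-e(a)/q(a\mid c)$. This has mean zero under $p_m\propto p_{m-1}\,q(a\mid\cdot)$, so centering is preserved.

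Write $U_m(c;a)$ to display the dependence on $a$. Since $U_{m-1}(c)=\sum_aq(a\mid c)U_m(c;a)$,

$$\mathrm{Cov}_{p_{m-1}}(f_{m-1},U_{m-1})=\sum_{c,a}p_{m-1}(c)\,e(a)\,U_m(c;a)+\mathbb E\big[\mathrm{Cov}_{p_m}(f_m,U_m)\mid\mathcal F_{m-1}\big].\tag{9}$$

*Step 2: the part handed to the child.* By (3),

$$\mathrm{Cov}_{p_{m-1}}(f_{m-1},y_{jk})=\langle\widetilde f,g_{n+1,k}\rangle,\qquad\widetilde f(a):=\frac{e(a)}{q(a\mid X_{n,j})}.$$

Given $X_n$ and $X_{n+1,-k}$, the function $\widetilde f$ is fixed. Also $X_{n+1,k}$ has law $q(\cdot\mid X_{n,j})$, under which $\widetilde f$ is centered. By the induction hypothesis, the conditional mean of the last display is $\sum_ae(a)V_{n+1}(X_{n+1}^{k,a})$.

The coordinates of $X_{n+1}$ are independent given $X_n$. Averaging over the unrevealed ones and over $X_{n,j}\sim p_{m-1}$ therefore gives the first term on the right of (9).

*Step 3: the part that stays.* The new values of the other agents that are not children of $j$ do not depend on $X_{n,j}$. So, given $X_{n+1,-j}$, the pair $(X_{n,j},X_{n+1,j})$ has the law of the pair $(c,c')$ defining $p^+$ and $f^+$. Hence

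$$\begin{aligned}\mathrm{Cov}_{p_K}(f_K,U_K)&=\mathbb E[f_K(X_{n,j})V_{n+1}(X_{n+1})\mid\mathcal F_K]\\&=\mathbb E\big[\mathrm{Cov}_{p^+}\big(f^+,V_{n+1}(X_{n+1}^{j,\cdot})\big)\mid\mathcal F_K\big]=\mathbb E\big[\langle f^+,g^{p^+}_{n+1,j}\rangle\mid\mathcal F_K\big].\end{aligned}$$

The last equality is the induction hypothesis.

Summing (9) over $m$ shows that the last two terms of (5) have total mean $\mathrm{Cov}_p(f,U_0)$. Since $V_n(x^{j,c})=R_n(x^{j,c})+U_0(c)$, this proves (6). □

# C PROOFS OF THE ACCURACY BOUNDS

## C.1 Random order preserves cancellation

**Lemma C.1.** *Let $y_1,\dots,y_K\in\mathbb R^d$ be fixed, and let $k_1,\dots,k_K$ be a uniformly random order. Let $\Gamma_m$ be linear maps on $\mathbb R^d$, determined by $k_1,\dots,k_{m-1}$, with $\|\Gamma_my\|_1\le A|y|_\circ$ for all $y$. Put $s^2:=\sum_k|y_k|_\circ^2$. Then*

$$\Big(\mathbb E\Big\|\sum_m\Gamma_my_{k_m}\Big\|_1^2\Big)^{1/2}\le A\Big(\Big|\sum_ky_k\Big|_\circ+3\sqrt d\,s\Big).$$

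*Proof.* The maps annihilate constants, so assume $\|y_k\|_\infty=|y_k|_\circ$. Let $\bar y$ be the mean of all the vectors, and let $\bar y_m$ be the mean of $y_{k_m},\dots,y_{k_K}$. Then $\bar y_m=\mathbb E[y_{k_m}\mid k_1,\dots,k_{m-1}]$. Orthogonality of martingale differences gives

$$\mathbb E\Big\|\sum_m\Gamma_m(y_{k_m}-\bar y_m)\Big\|_1^2\le d\sum_m\mathbb E\|\Gamma_my_{k_m}\|_2^2\le dA^2s^2.$$

The vector $\bar y_m$ averages a sample without replacement of size $l=K-m+1$, so

$$\mathbb E|\bar y_m-\bar y|_\circ^2\le\mathbb E\|\bar y_m-\bar y\|_2^2\le\frac{ds^2}{lK}.$$

Since $\sum_{l\le K}(lK)^{-1/2}\le2$, the root mean square of $\|\sum_m\Gamma_m\bar y_m\|_1$ is at most $A(K|\bar y|_\circ+2\sqrt d\,s)$. Adding the two bounds proves the lemma. □

Apply the lemma to each agent $j$, with $y_k=B_{jk}g_k$ for fixed admissible vectors $g_k$. Definition 2.2 and (2) give

$$\Big(\sum_j\mathbb E\Big\|\sum_m\Gamma_{j,m}B_{jk_m}g_{k_m}\Big\|_1^2\Big)^{1/2}\le A\big(\beta+2\sqrt d\,\sigma\big)\Big(\sum_k\|g_k\|_1^2\Big)^{1/2}.\tag{10}$$

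## C.2 Proof of Theorem 4.1

Fix $H$ and the whole trajectory. Until Step 3, expectations are over the orders only. Define

$$\Phi_n^2:=\sum_j\sup_p\mathbb E\|g^p_{n,j}\|_1^2,\qquad\Phi_{2H+2}:=0.$$

Let $\mathsf r_{2t+1}:=w_t\sqrt N\,C_r$ and $\mathsf r_{2t}:=0$.

*Step 1: the retained score stays bounded.* If $\ell_{jk}$ has maximum $\ell_+$ and minimum $\ell_-$, then

$$|\ell_{jk}|_\circ\,|1/\ell_{jk}|_\circ=\frac{(\ell_+-\ell_-)^2}{4\ell_+\ell_-}\le\frac{\omega_{jk}^2}4.$$

By (1) and (4), $|f_m|_\circ\le(1+\omega_{jk_m}^2/4)|f_{m-1}|_\circ$. With $\Lambda:=e^{\sigma^2/4}$, it follows for every order that

$$|f_m|_\circ\le\Lambda|f|_\circ,\qquad|f^+|_\circ\le\tau\Lambda|f|_\circ.\tag{11}$$

*Step 2: one layer.* We bound the vectors corresponding to the three terms of (5), using $\|g\|_1=\sup_{\|f\|_\infty\le1}\langle f,g\rangle$.

By (1), the reward term contributes at most $\mathsf r_n$ to $\Phi_n$.

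The middle term is $\sum_m\Gamma_{j,m}y_{jk_m}$, where $\langle f,\Gamma_{j,m}y\rangle:=\mathrm{Cov}_{p_{m-1}}(f_{m-1},y)$. These maps satisfy the hypothesis of Lemma C.1 with $A=\Lambda$. The vectors $g_{n+1,k}$ depend only on later orders. Conditioning on those orders and applying (10) bounds this contribution by $\Lambda(\beta+2\sqrt d\,\sigma)\Phi_{n+1}$.

For the last term, $p^+$ does not depend on the order, and $g^{p^+}_{n+1,j}$ sums to zero. By (11), this term contributes at most $\tau\Lambda\Phi_{n+1}$.

Minkowski's inequality now gives

$$\Phi_n\le\mathsf r_n+\lambda(q_{n+1})\,\Phi_{n+1}.$$

Our choice of $\zeta$ ensures $\lambda^{u-t}w_u\le w_t\le1$ for $u\ge t$. Therefore

$$\Phi_{2t+1}\le\sqrt N\,C_r\sum_{u=t}^H\lambda^{u-t}w_u\le\sqrt N\,C_r\,w_t\,(H-t+1).\tag{12}$$

*Step 3: the second moment.* By (7), $\|Nh_i\|_2\le L\sum_t\|g_{2t+1,i}\|_1$. Summing (12) over $t$ and averaging over $H$ gives

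$$\frac1N\sum_i\mathbb E\|Nh_i\|_2^2\le L^2C_r^2\,\mathbb E\binom{H+2}2^2=L^2C_r^2\,\frac{1+4\zeta+\zeta^2}{(1-\zeta)^4}\le G^2.$$

*Step 4: the mean.* Let $J_H:=N^{-1}\mathbb E\sum_{t\le H}w_t\sum_ir_i(S_t,A_t)$ for fixed $H$. The likelihood-ratio formula gives

$$N\nabla_{\theta_i}J_H=\sum_{t\le H}\mathbb E\big[\psi_i(S_t,A_{t,i})\,V_{2t+1}(X_{2t+1})\big].$$

Given $S_t$ and $A_{t,-i}$, the score is centered. Applying Theorem 3.1 to each of its coordinates yields $\mathbb E[h\mid H]=\nabla J_H$.

Finally, $w_t\Pr(H\ge t)=\gamma^t$. The gradient of the expected average reward at time $t$ has norm at most $(t+1)\sqrt NLR_{\max}$, so termwise summation is justified and $\mathbb E\nabla J_H=\nabla J$. □

## C.3 Proof of Theorem 4.2

Steps 1–3 above hold for every trajectory in the support. They therefore give the second-moment bound for $\widehat h$.

To bound the bias, run both backward passes on the same trajectory with the same orders. Hats mark the pass using $\widehat P$. Constants $C$ depend only on $d,\lambda_P,\lambda_\pi$, which bound $\beta$ and $\sigma$ for every layer in both passes.

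For distributions with a common support, let $\operatorname{dist}(p,\widehat p):=2|\log(\widehat p/p)|_\circ$. If this is at most $\xi$, then $\widehat p\ge e^{-\xi}p$. Consequently

$$\|\widehat p-p\|_1\le2(1-e^{-\xi})\le2\xi,\qquad|\mathrm{Cov}_{\widehat p}(f,y)-\mathrm{Cov}_p(f,y)|\le6\xi\,|f|_\circ|y|_\circ.\tag{13}$$

Put $\eta:=2(\Delta+1)\varepsilon_P$. With expectation over the orders, define

$$\Psi_n(\xi)^2:=\sum_j\ \sup_{\operatorname{dist}(p,\widehat p)\le\xi}\mathbb E\big\|\widehat g^{\,\widehat p}_{n,j}-g^p_{n,j}\big\|_1^2,\qquad\Psi_{2H+2}:=0.$$

*Step 1: the filters stay close.* Let $\operatorname{dist}(p,\widehat p)\le\xi$ and $\xi':=\xi+\eta$. Each Bayes update, and the agent's own transition, adds at most $2\varepsilon_P$ to the distance. So each pair $(p_m,\widehat p_m)$ is within $\xi'$. The same holds for $(p^+,\widehat p^+)$ and for the two conditional laws of $c$ given $c'$.

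*Step 2: the scores stay close.* Let $O$ and $\widehat O$ be the two maps $f_{m-1}\mapsto f_m$ for a child $k$. They are unchanged when $\ell$ and $\widehat\ell$ are rescaled, so divide both by $\min\ell$. Then

$$|\ell|_\circ\le\omega_{jk},\qquad|1/\widehat\ell|_\circ\le C\widehat\omega_{jk},\qquad|\widehat\ell-\ell|_\circ+|1/\widehat\ell-1/\ell|_\circ\le C\varepsilon_P.$$

We have

$$(\widehat O-O)f=\mathrm{Cov}_p(f,\ell)\Big(\frac1\ell-\frac1{\widehat\ell}\Big)+\frac{\mathrm{Cov}_p(f,\ell)-\mathrm{Cov}_{\widehat p}(f,\widehat\ell)}{\widehat\ell},$$

where $p$ and $\widehat p$ are the current filters. By (13),

$$|(\widehat O-O)f|_\circ\le C\big(\varepsilon_P+\omega_{jk}\widehat\omega_{jk}\,\xi'\big)|f|_\circ.$$

These coefficients sum over the children to at most $C\xi'$. Telescope the two products of maps, bounding the remaining factors as in (11). For the own transition, use (13). This gives

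$$|\widehat f_m-f_m|_\circ+|\widehat f^+-f^+|_\circ\le C\xi'|f|_\circ,\qquad\|(\widehat\Gamma_{j,m}-\Gamma_{j,m})y\|_1\le C\xi'|y|_\circ.\tag{14}$$

*Step 3: one layer.* The ratios defining $\widehat B_{jk}$ and $B_{jk}$ differ by a factor of at most $e^{2\varepsilon_P}$. Hence $|(\widehat B_{jk}-B_{jk})g|_\circ\le C\varepsilon_P\|g\|_1$. Split each summand in the middle term of (5) as

$$\widehat\Gamma\widehat B\,\widehat g-\Gamma Bg=\widehat\Gamma\widehat B(\widehat g-g)+\widehat\Gamma(\widehat B-B)g+(\widehat\Gamma-\Gamma)Bg.$$

The contributions to $\Psi_n(\xi)$ are bounded as follows.

- The first piece contributes at most $\widehat\Lambda(\widehat\beta+2\sqrt d\,\widehat\sigma)\Psi_{n+1}(\xi')$, by (10). Here the two priors of each child are within $2\varepsilon_P\le\xi'$.
- The second contributes at most $C\Delta\varepsilon_P\Phi_{n+1}$, by Cauchy–Schwarz and the bound $\Delta$ on links.
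- The third contributes at most $C\xi'\Phi_{n+1}$, by (10) and (14).
- The last term of (5) contributes at most $\widehat\tau\widehat\Lambda\Psi_{n+1}(\xi')+C\xi'\Phi_{n+1}$, by (11) and (14).
- The reward term contributes at most $6\xi\,\mathsf r_n$, by (13).

Altogether,

$$\Psi_n(\xi)\le\lambda(\widehat q_{n+1})\,\Psi_{n+1}(\xi+\eta)+C(\xi+\eta)(\mathsf r_n+\Phi_{n+1}).$$

*Step 4: assembly.* Unroll from layer $2t+1$ with $\xi=0$, since both passes use the true policy. There are at most $2H+1$ terms, and the argument stays below $2(H+1)\eta$.

For $n\in\{2u+1,2u+2\}$, the accumulated gain is at most $C\lambda^{u-t}$. By (12), $\mathsf r_n+\Phi_{n+1}\le C\sqrt NC_rw_u(H+1)$. Thus

$$\Psi_{2t+1}(0)\le C\eta\sqrt N\,C_r(H+1)^3.$$

Summing over $t$ gives

$$\sqrt N\,\mathbb E\|\widehat h-h\|_2\le CLC_r\eta\,\mathbb E(H+1)^4\le\frac{CLC_r\Delta\varepsilon_P}{(1-\zeta)^4}.$$

Since $\mathbb Eh=\nabla J$, the theorem follows. □

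# D PROOFS OF THE POLICY GUARANTEES

*Proof of Theorem 4.3.* Consider one epoch, with increments $v_m$, and let $F_m:=N\nabla J(z_m)$. Write $Nh_m=F_m+b_m+e_m$, where $\|b_m\|_2\le\sqrt N\varepsilon_{\rm mod}$ and the $e_m$ are martingale differences with $\mathbb E\|e_m\|_2^2\le NG^2$.

Let $v^*$ have blocks of length $r$ in the directions of the blocks of $\sum_mF_m$. The increments follow projected online gradient ascent with step $\alpha_0=r/(G\sqrt M)$. Expanding $\|v_{m+1}-v^*\|_2^2$ and summing gives, on every sample path,

$$\sum_m\langle Nh_m,v^*-v_m\rangle\le\frac{Nr^2}{2\alpha_0}+\frac{\alpha_0}2\sum_m\|Nh_m\|_2^2.$$

The right side has mean at most $NrG\sqrt M$. Removing the $b_m$ costs at most $2NrM\varepsilon_{\rm mod}$. Removing the $e_m$ costs at most $NrG\sqrt M$ in expectation, because $\mathbb E\langle e_m,v_m\rangle=0$ and $\mathbb E\|\sum_me_m\|_2\le G\sqrt{NM}$.

Averaging over $U$ gives $\mathbb E\langle F_m,v_m\rangle=N\,\mathbb E[J(\theta_m+v_m)-J(\theta_m)]$. Therefore

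$$r\,\mathbb E\sum_i\Big\|\sum_mF_{m,i}\Big\|_2\le N\,\mathbb E[J(\theta_{\rm end})-J(\theta_{\rm start})]+2NrG\sqrt M+2NrM\varepsilon_{\rm mod}.$$

Average over the $T$ epochs and divide by $NrM=N\delta$. □

*Proof of Theorem 4.4.* We follow the ascent argument of Anonymous (2026, Appendix E.5). Let $e$ be the error of the batch gradient, so that $\mathbb E\|e\|_2^2\le(G^2/M+\varepsilon_{\rm mod}^2)/N$. Let $v:=\theta_{t+1}-\theta_t$.

The projection gives $\langle\nabla J+e,v\rangle\ge\|v\|_2^2/\alpha$. Smoothness and Young's inequality then give

$$J(\theta_{t+1})-J(\theta_t)\ge\frac{\|v\|_2^2}{4\alpha}-\alpha\|e\|_2^2.$$

Nonexpansiveness gives $\|v/\alpha\|_2^2\ge\frac12\|\mathcal G_\alpha(\theta_t)\|_2^2-\|e\|_2^2$. Hence

$$\|\mathcal G_\alpha(\theta_t)\|_2^2\le\frac8\alpha\big(J(\theta_{t+1})-J(\theta_t)\big)+10\|e\|_2^2.$$

Average over $t$, and apply Jensen's inequality and gradient domination. □

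# E PROOFS FOR THE EXAMPLES

For a binary next state, write $m_k(x):=\mathbb E[S_k'\mid x]$. An admissible vector has the form $g_k(a)=av_k/2$, with $\|g_k\|_1=|v_k|$. Direct calculation gives

$$(B_{jk}g_k)(c)=v_k\,\frac{m_k(x^{j,c})-m_k(x)}{1-m_k(x)^2}.\tag{15}$$

*Proof of Proposition 5.1.* Let $z:=W_{kj}(\phi_j(c)-\phi_j(x_j))$, so $|z|\le2|W_{kj}|\le\frac12$. The fraction in (15) equals $\tanh z/(1+m_k\tanh z)$. This lies between $(1-e^{-2z})/2$ and $(e^{2z}-1)/2$, and so is within $2z^2\le8W_{kj}^2$ of $z$. Thus

$$\Big|\sum_kB_{jk}g_k\Big|_\circ\le|(W^\top v)_j|+8\sum_kW_{kj}^2|v_k|.$$

The matrix $(W_{kj}^2)$ has row and column sums at most $w^2$, and hence operator norm at most $w^2$. This bounds $\beta$.

Shifting the field by $z$ changes a log-probability by at most $2|z|$. So $\omega_{jk}\le e^{4|W_{kj}|}-1\le7|W_{kj}|$, which bounds $\sigma$.

The posteriors of $x_k$ given $S_k'=1$ and $S_k'=-1$ have ratio proportional to $e^{2u_k}$. By (13), their total variation distance is at most $1-e^{-4|u_k|_\circ}$. This bounds $\tau$. □

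*Proof of Proposition 5.2.* (i) Take a $2D$-regular graph of girth greater than $2\kappa+2$. Orient it so that each vertex has $D$ incoming and $D$ outgoing edges. Set

$$m_k(x):=\frac1{4D}\sum_{j\to k}(s_j+a_j).$$

Then $|m_k|\le\frac12$, so (15) gives $|B_{jk}g_k|_\circ\le2|v_k|/(3D)$ and $\beta\le\frac23$. Also $\tau=0$ and $\omega_{jk}\le2/D$ on directed edges, so $\sigma\le2/\sqrt D$. The gain is therefore at most one for large $D$.

Mean states evolve linearly with nonnegative coefficients. At $\theta=0$, each directed walk of length $l\ge1$ from $i$ contributes $(\gamma/(4D))^l/(1-\gamma)$ to $N\nabla_{\theta_i}J$, through the reward at its endpoint. By the girth condition, the $D^{\kappa+1}$ walks of length $\kappa+1$ end outside $\mathcal N_i^\kappa$. The $D^\kappa$ walks of length $\kappa$ have distinct endpoints inside it. Both claims follow.

(ii) Take a $D$-ary tree of depth $\kappa+1$. In Proposition 5.1, let $u_k=0$ and $\phi_j=s_j$. Put $W_{kj}=w/\sqrt D$ when $j$ is a neighbor of $k$ farther from the root, and zero otherwise. The rows have disjoint supports, so $\|W\|_{\rm op}=w$. The gain is at most one for a small absolute constant $w$.

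Start all leaves at $+1$. We claim that at time $t\le\kappa+1$, every agent at height $t$ has mean at least $\frac12$. Its $D$ inputs are independent and, by induction, each has mean at least $\frac12$. By Hoeffding's inequality, their average is below $\frac14$ with probability at most $e^{-D/32}$. The agent's mean is therefore at least $\tanh(w\sqrt D/4)-2e^{-D/32}$, which exceeds $\frac12$ for large $D$.

Starting all leaves at $-1$ reverses the signs. The initial leaf states affect the root only at time $\kappa+1$, which proves the claim. □

*Proof of Proposition 5.3.* Choose $a<\lambda$ and $\eta\in(0,1)$ with $\gamma a(1-\eta)>1$. On the complete graph, take

$$u_k=0,\qquad W_{kj}=a/N\ \ (j\ne k),\qquad\phi_j=(1-\eta)s_j+\eta a_j.$$

By Proposition 5.1, the gain is at most $a+o(1)$, which is below $\lambda$ for large $N$.

Let $\mu_0$ be uniform and let $\theta=\vartheta\mathbf1$ with $0\le\vartheta\le1$. By the law of large numbers and dominated convergence, $J(\vartheta\mathbf1)\to\sum_t\gamma^t\bar m_t(\vartheta)$, where

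$$\bar m_0=0,\qquad\bar m_{t+1}=\tanh\big(a(1-\eta)\bar m_t+a\eta\tanh\vartheta\big).$$

Each $\bar m_t$ is nonnegative, and $\bar m_t'(0)\ge a\eta\,(a(1-\eta))^{t-1}$ for $t\ge1$. By Fatou's lemma, $\vartheta^{-1}\sum_t\gamma^t\bar m_t(\vartheta)\to\infty$ as $\vartheta\downarrow0$.

By symmetry, $J(0)=0$. The mean value theorem gives $\vartheta'\in(0,\vartheta)$ with

$$\frac{J(\vartheta\mathbf1)}\vartheta=\sum_i\nabla_{\theta_i}J(\vartheta'\mathbf1)\le\sqrt N\,\|\nabla J(\vartheta'\mathbf1)\|_2.$$

Let $N\to\infty$ and then $\vartheta\downarrow0$ to obtain the divergence. Every unbiased estimator satisfies $N^{-1}\sum_i\mathbb E\|Nh_i\|_2^2\ge N\|\nabla J\|_2^2$, which gives the last claim. □
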